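# A Center-of-Mass Proof of the Chen–Belabbas–Başar Controllability Theorem for Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents in $\mathbb R^n$ that interact along the edges of a directed graph, with real edge weights as controls. Chen, Belabbas and Başar proved that this system is approximately path-controllable over a path-connected, open dense set of configurations, provided that every strong component with no outgoing edge has more than $n+1$ vertices. We give a short, self-contained proof. It rests on one maneuver, which takes a chosen agent to a center of mass and returns all other agents to their places. No Lie brackets, general controllability theorems or differential topology are used.

## I. Introduction

Let $G=(V,E)$ be a directed graph on $V=\{1,\dots,N\}$, and let agent $i$ have position $x_i\in\mathbb R^n$, $n\ge1$. We study the formation control system

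$$\dot x_i=\sum_{j:\;i\to j\in E}u_{ij}\,(x_j-x_i),\qquad i\in V, \tag{1}$$

whose controls $u_{ij}$ are real and unconstrained. The question is whether the formation can be made to follow a prescribed curve to within a prescribed error.

Chen, Belabbas and Başar [1] showed that it can, on an explicit set $Q$ of configurations, if every strong component with no outgoing edge has more than $n+1$ vertices. To prove that $Q$ is path-connected, they stratify its complement by rank and use the fact that submanifolds of codimension at least two cannot disconnect a Euclidean space. They then identify the Lie algebra of (1) through the transitive closure of $G$ and compute its rank. Finally, they invoke the Rashevsky–Chow theorem and the approximation theorem of Sussmann and Liu [2]. The undirected model was treated earlier in [3]. Later work includes a reformulation of the undirected bracket computations in terms of permutations [4], and an extension to ensembles over strongly connected digraphs [5]. These treatments are also Lie-algebraic, and we know of no earlier proof of the theorem that is not.

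The contribution of this paper is a proof that needs neither these computations nor the three general theorems they feed into. It has three steps.

1. An agent can be sent to a center of mass of the agents reachable from it. A small change in its starting point can be offset by a small change in the masses. Going out with one set of masses and back with the other therefore displaces that agent alone, in any direction.
2. Among $n+2$ agents in general position, any one can travel freely while the others span $\mathbb R^n$. So the agents can be taken to their targets one after another.
3. A curve is tracked by doing this in a chain of small cubes.

Several ingredients are familiar. Sliding one point toward another is the *pull-in move* of the embedding problem for Markov chains [6], [7]; here its inverse is also allowed. Guan [8] proves exact reachability within connected open sets for a different system, whose moves are defined by the centroid. Accumulating an average up a tree is the *convergecast* of distributed computing [9], and undoing auxiliary steps while keeping their result is the device of reversible computation [10]. Passing from local to global reachability by connectedness is standard. What we believe to be new is the argument in step 1 and the proof built on it.

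Section II fixes notation and states the theorem, Section III proves it, and Section IV concludes. The Appendix, on which the proof does not depend, combines the controls for different initial conditions into one feedback law.

## II. Preliminaries and statement of the main result

### A. Digraphs and their maximal components

A vertex $j$ is **reachable** from $i$ if there is a directed path, possibly of length zero, from $i$ to $j$. The **strong components** of $G$ are the classes of mutually reachable vertices. A strong component is **maximal** if no edge leaves it; these are the components indexed by $W_+$ in [1]. The components form a finite acyclic digraph, so the vertices reachable from any given vertex include a whole maximal component.

### B. Configuration space

A **configuration** is a point $p=(x_1,\dots,x_N)$ of $P=\mathbb R^{nN}$. As in [1], let

$$Q=\{p\in P:\ \text{the agents of each maximal component affinely span }\mathbb R^n\}.$$

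This set is open, because affine independence survives small perturbations.

**Definition 1.** System (1) is **approximately path-controllable** over $Q$ if the following holds. Given $T>0$, a continuous curve $\hat p:[0,T]\to Q$, a tolerance $\epsilon>0$, and $p_0\in Q$ with $\|p_0-\hat p(0)\|<\epsilon$, there are integrable controls for which the solution from $p_0$ satisfies

$$\|p(t)-\hat p(t)\|<\epsilon\qquad\text{for all }t\in[0,T]. \tag{2}$$

**Remark 1.** The condition $p_0\in Q$ is tacit in [1, Def. 3] and explicit in the restatement [5, Def. 2]. It is automatic for small $\epsilon$. It cannot be dropped for large $\epsilon$, since a configuration in which all agents coincide never moves. Our controls, like those of [5], are functions of time. The wording in [1] can also be read as asking for one law $u(p,t)$ that serves every $p_0$, and the Appendix supplies such a law.

We prove Theorem 1 of [1], without its assumption that $G$ is weakly connected, together with its corollary for time-varying graphs.

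**Theorem 1.** *Suppose that every maximal component of $G$ has more than $n+1$ vertices. Then $Q$ is a path-connected, open dense subset of $P$, and system (1) is approximately path-controllable over $Q$. The controls can be taken to be step functions, at most one of which is nonzero at any time.*

**Corollary 2.** *Let $G(t)$ be a right-continuous time-varying digraph on $V$ with finitely many switches in each bounded interval. If every $G(t)$ satisfies the hypothesis of Theorem 1, then (1) is approximately path-controllable over the set $Q$ associated with $G(0)$.*

### C. General position

A finite list of points in $\mathbb R^n$ is in **general position** if any $n+1$ or fewer of its members are affinely independent. Every list can be put in general position by arbitrarily small displacements, made one point at a time. Indeed, go through the list and push each point off the finitely many proper affine subspaces spanned by at most $n$ of its predecessors.

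Under the hypothesis of Theorem 1, configurations in general position belong to $Q$. Hence $Q$ is dense.

### D. Moves

Fix an edge $i\to j$, and apply a constant control $u_{ij}=a$ for a time $\tau>0$, with all other controls zero. Only agent $i$ moves, and it travels along a straight segment:

$$x_i\longmapsto x_i+s\,(x_j-x_i),\qquad s=1-e^{-a\tau}. \tag{3}$$

We call this a **move** of $i$ **aimed at** $j$. Every $s<1$ can be realized in any time $\tau>0$, and the control $-a$ undoes the move along the same segment.

For an open set $U\subseteq P$, write $p\sim_U q$ if finitely many moves lead from $p$ to $q$ without leaving $U$. Since moves can be undone, this is an equivalence relation on $U$.

## III. Steering by centers of mass

By a **cube** we mean an open cube in $P$ with sides parallel to the axes. Theorem 1 will follow quickly from the next statement.

**Proposition 3.** *Under the hypothesis of Theorem 1, let $C$ be a cube and $U=Q\cap C$. Then $p\sim_U q$ for all $p,q\in U$.*

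We first show that one agent can be displaced on its own. The example to keep in mind is the path $1\to2\to3$, with a mass on each agent. Agent 2 moves to the center of mass of agents 2 and 3. Agent 1, aiming at agent 2, can now reach the center of mass of all three. Agent 2 then goes back.

**Lemma 4.** *Let $U\subseteq Q$ be open, $p\in U$ and $i\in V$. Then $p\sim_U p'$ for every $p'$ sufficiently close to $p$ that differs from $p$ only in the position of agent $i$.*

*Proof.* Write $p=(x_1,\dots,x_N)$. Relabel the agents so that those reachable from $i$ are $1,\dots,r$, in order of nondecreasing graph distance from $i=1$. For each $k=2,\dots,r$ there is then an edge $\pi(k)\to k$ with $\pi(k)<k$. These $r$ agents include a maximal component, so $x_1,\dots,x_r$ affinely span $\mathbb R^n$.

*The maneuver.* Give the agents $1,\dots,r$ positive masses $m_1,\dots,m_r$, and proceed in two stages.

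- For $k=r,r-1,\dots,2$, agent $\pi(k)$ moves to the center of mass of itself and agent $k$, and takes over all the mass of agent $k$. If their current masses are $\mu$ and $\nu$ respectively, this is the move (3) with $s=\nu/(\mu+\nu)<1$.
- All moves made by agents other than 1 are then undone, in reverse order.

The first stage preserves the total mass and the center of mass

$$z=\frac{m_1x_1+\dots+m_rx_r}{m_1+\dots+m_r},$$

and it leaves all the mass on agent 1. So it brings agent 1 to $z$. No move is aimed at agent 1, so the moves of the other agents do not depend on its position, and the second stage returns them exactly to their starting points. The maneuver therefore ends at $(z,x_2,\dots,x_N)$.

*Staying in $U$.* Take $m_k=\delta^k$ with $0<\delta<1$. At step $k$, agent $\pi(k)$ still holds its own mass, so $\mu\ge\delta^{k-1}$. Mass passes only to smaller labels, so $\nu\le\delta^k+\dots+\delta^r\le r\delta^k$. Thus every move of the first stage has $0<s\le r\delta$, and in the second stage the agents only retrace their paths. As $\delta\to0$, the whole maneuver shrinks to the point $p$. Fix $\delta$ so small that the maneuver stays in $U$. This fixes the masses and $z$.

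*Changing the starting point.* The vectors $x_1-z,\dots,x_r-z$ span $\mathbb R^n$ and satisfy $\sum_k m_k(x_k-z)=0$. The first is therefore a combination of the others, and the others already span. Choose linear functions $\lambda_2,\dots,\lambda_r$ such that

$$v=\sum_{k=2}^r\lambda_k(v)\,(x_k-z)\qquad\text{for all }v\in\mathbb R^n .$$

Let $p'=(x_1+v,x_2,\dots,x_N)$. Keep $m_1$, and replace $m_k$ by $m_k'=m_k-m_1\lambda_k(v)$ for $k\ge2$. Then

$$m_1(x_1+v-z)+\sum_{k=2}^r m_k'\,(x_k-z)=m_1v-m_1v=0 .$$

For small $v$ the new masses are positive, and this identity says that the center of mass is again $z$. The maneuver is a polygonal path whose vertices depend continuously on the starting configuration and the masses. So, for small $v$, the new maneuver also stays in $U$, and

$$p\ \sim_U\ (z,x_2,\dots,x_N)\ \sim_U\ p'. \qquad\blacksquare$$

*Proof of Proposition 3.* Write $p=(x_1,\dots,x_N)$ and $q=(y_1,\dots,y_N)$. By Lemma 4, a sufficiently small displacement of one agent does not change the class of a configuration under $\sim_U$. By Section II-C, we may therefore assume that the list $x_1,\dots,x_N,y_1,\dots,y_N$ is in general position.

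Consider the polygonal path from $p$ to $q$ on which agent 1 slides straight from $x_1$ to $y_1$, then agent 2 from $x_2$ to $y_2$, and so on. It lies in $C$, which is a product of intervals. It also lies in $Q$: each maximal component has at least $n+2$ agents, so at every moment at least $n+1$ of them rest at distinct members of the list.

By Lemma 4, the class under $\sim_U$ is locally constant on each of the $N$ segments of this path. Segments are connected, so the class is constant, and $p\sim_U q$. $\blacksquare$

*Proof of Theorem 1.* We have seen that $Q$ is open and dense. Any two of its points lie in a common cube, so Proposition 3 joins them by a path in $Q$.

Let $\hat p$, $\epsilon$ and $p_0$ be as in Definition 1, and put

$$\gamma(t)=\hat p(t)+p_0-\hat p(0),\qquad \eta=\epsilon-\|p_0-\hat p(0)\|>0 .$$

The curve $\gamma$ starts at $p_0$; it need not stay in $Q$. By uniform continuity, there are times $0=t_0<\dots<t_l=T$ and cubes $C_1,\dots,C_l$ of diameter less than $\eta$ with $\gamma([t_{k-1},t_k])\subset C_k$. Set $C_{l+1}=C_l$. For $k=1,\dots,l$, the open set $C_k\cap C_{k+1}$ contains $\gamma(t_k)$, so it contains a configuration $p_k$ in general position.

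Both $p_{k-1}$ and $p_k$ lie in $Q\cap C_k$. By Proposition 3, finitely many moves lead from one to the other within $Q\cap C_k$. Perform these moves during $[t_{k-1},t_k]$. On that interval $p(t)$ and $\gamma(t)$ both lie in $C_k$, so

$$\|p(t)-\hat p(t)\|\le\|p(t)-\gamma(t)\|+\|p_0-\hat p(0)\|<\epsilon .\qquad\blacksquare$$

*Proof of Corollary 2.* Repeat the last proof with the switching times included among the $t_k$, and apply Proposition 3 on $[t_{k-1},t_k)$ to the graph $G(t_{k-1})$. This is allowed because $p_0$ lies in the set $Q$ of $G(0)$, while $p_1,\dots,p_l$ are in general position and so lie in the set $Q$ of every $G(t)$. $\blacksquare$

## IV. Conclusions

For digraphs whose maximal components have more than $n+1$ vertices, we have derived the theorem of [1] from conservation of the center of mass and a general position argument. The same construction gives both the path-connectedness of $Q$ and the tracking controls. The extra vertex beyond $n+1$ is used only once, to keep $n+1$ agents at rest while another slides. The argument gives no bound on the number of moves needed for a given tolerance, and finding sharp bounds is a natural next question.

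## Appendix

We construct the feedback law mentioned in Remark 1 by patching open-loop controls, in the spirit of [11]. The law is discontinuous, so we specify what a solution is. It is a continuous curve along which the control is a right-continuous step function of time with finitely many steps, and which satisfies (1) between the jumps. Such a solution is unique, since two that agree up to some time use the same constant control just after it.

**Proposition 5.** *Under the hypothesis of Theorem 1, let $\hat p:[0,T]\to Q$ be continuous and let $\epsilon>0$. There is a Borel law $u(p,t)$, integrable in $t$ for each $p$, such that from every $p_0\in Q$ with $\|p_0-\hat p(0)\|<\epsilon$ the solution in the above sense exists and satisfies (2).*

*Proof.* Let $c=\hat p(0)$. Let $B$ be the open ball of radius $\epsilon$ about $c$, and $B_k$ the closed ball of radius $\epsilon-\epsilon/k$ about $c$. Choose $T>\tau_1>\tau_2>\cdots\to0$ with $\|\hat p(t)-c\|<\epsilon/k$ for $t\le\tau_k$.

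Consider the control vectors with a single nonzero entry, equal to $\pm1$. List them as $w_1,w_2,\dots$, each infinitely often, and let $\phi_k^\sigma$ be the time-$\sigma$ flow of (1) under $w_k$. Put

$$K_1=\{c\},\qquad K_{k+1}=\{p\in B_k:\ \phi_k^\sigma(p)\in K_k\text{ for some }\sigma\in[0,1]\}.$$

These sets are compact, and $K_k\subseteq K_{k+1}\subseteq B_k$.

They cover $Q\cap B$. Given $p_0\in Q\cap B$, cover the segment from $p_0$ to $c$ by a chain of overlapping cubes in $B$. Proposition 3 and the density of $Q$ give $p_0\sim_B c$. The resulting route is compact, so it lies in $B_k$ for all large $k$. Cut it into finitely many arcs, each following one of the listed flows for time at most 1. If an arc ends in $\bigcup_kK_k$, it also begins there, because its control occurs with arbitrarily large index. Working backward from $c$ gives $p_0\in\bigcup_kK_k$.

Set $u(p,0)=0$, and for $\tau_{k+1}\le t<\tau_k$ set

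$$u(p,t)=\begin{cases}w_k/(\tau_k-\tau_{k+1})&\text{if }p\in K_{k+1}\setminus K_k,\\[2pt]0&\text{otherwise.}\end{cases}$$

For $t\ge\tau_1$, use the step controls of Theorem 1 that track $\hat p$ on $[\tau_1,T]$ from $c$. For fixed $p$, this law is a step function of $t$.

A solution that is in $K_{k+1}$ at time $\tau_{k+1}$ follows $\phi_k$ until it first meets $K_k$, which happens by time $\tau_k$, and rests for the remainder of that interval. Indeed, this arc is a segment with both ends in the convex set $B_k$, so it stays in $B_k$ and hence in $K_{k+1}$.

Now let $p_0\in Q\cap B$, say $p_0\in K_l$. The solution rests until $\tau_l$, passes through $K_{l-1},\dots,K_1$ in turn, and is at $c$ at time $\tau_1$. For every $k$ it lies in $B_k$ during $[\tau_{k+1},\tau_k]$, where its distance from $\hat p(t)$ is less than $(\epsilon-\epsilon/k)+\epsilon/k=\epsilon$. After $\tau_1$, inequality (2) holds by the choice of controls. $\blacksquare$
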